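# Minimax pilot-free importance sampling for Bayesian leave-one-out cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture estimator of Silva and Zanella computes all $n$ leave-one-out predictive densities of a Bayesian model from one sampling run, with finite asymptotic variance and no preliminary tuning. We determine how well such a method can cope with outliers. We consider independent draws from any *pilot-free* proposal, meaning the posterior multiplied by a fixed function of the $n$ likelihood values. In Gaussian linear regression, suppose that the largest leverage tends to $h\in(0,1)$ and is nearly attained by a growing number of observations. Let the standardized leave-one-out residuals be bounded by $R\gg\sqrt{\log n}$, and put $M=e^{R^2/2}$. The minimax asymptotic variance is then $M^{2h/(1+2h)+o(1)}$. If the prior density is known only up to a factor of two, the minimax number of draws, over estimators of any form, is $M^{h/(1+h)+o(1)}$. Tempering the components of the mixture attains both rates. In the worst case the untempered mixture needs more than the square of this number of draws, and more draws than the posterior itself when $h<0.38$. Yet, up to bounded factors, it is the only pilot-free proposal with finite variance for all models with likelihoods bounded by one and proper leave-one-out posteriors, improper priors included. We also find the minimax variance exponent for a non-Gaussian class defined by a log-Sobolev inequality.

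## 1 Introduction

Let $y=(y_1,\dots,y_n)$ be observations that a Bayesian model treats as independent given a parameter $\theta$, and write $\ell_i(\theta)=-\log p(y_i|\theta)$. Leave-one-out (LOO) cross-validation assesses the model through the predictive densities
$$\mu_i=p(y_i|y_{-i})=\Big(\int e^{\ell_i(\theta)}p(\theta|y)\,d\theta\Big)^{-1},\qquad i=1,\dots,n,$$
where $y_{-i}$ omits $y_i$. Estimating this integral with posterior draws (Gelfand et al., 1992) can give infinite variance (Peruggia, 1997; Epifani et al., 2008). Silva and Zanella (2024) draw instead from
$$q_{mix}(\theta)\propto p(\theta|y)\sum_{j=1}^n e^{\ell_j(\theta)},\tag{1}$$
and prove that all $n$ estimators then have finite asymptotic variance. Their method is easy to use because the factor multiplying the posterior is a fixed function of the log-likelihoods, so nothing has to be estimated beforehand. They recommend it for high-dimensional models and for data with influential observations.

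Here we ask what can be gained by replacing the sum in (1) with the best possible function of $(\ell_1,\dots,\ell_n)$. We call the resulting proposals *pilot-free*. Table 1 gives the answer for Gaussian linear regression with outliers.

| Proposal | Asymptotic variance | Draws needed by the best estimator |
|---|---|---|
| Posterior | $\dfrac{2h}{1-2h}$ (for $h<1/2$) | $\dfrac{h}{1-h}$ |
| Mixture (1) | $\dfrac{4h-2h^2}{1+2h-h^2}$ | $2h-h^2$ |
| Best pilot-free proposal | $\dfrac{2h}{1+2h}$ | $\dfrac{h}{1+h}$ |

*Table 1: Worst-case exponents of $M=e^{R^2/2}$ for independent draws, under assumption (A1) of Section 3.3. Here $h$ is the limiting maximal leverage and $R$ bounds the standardized LOO residuals. In the last column the prior is known up to a factor of two. The mixture entries are lower bounds, and are exact when the off-diagonal entries of the hat matrix tend to zero uniformly.*

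The last row is the main result. No pilot-free proposal avoids a cost exponential in the squared residual, even if it is tailored to the design. The optimal exponents are attained by replacing $e^{\ell_j}$ in (1) with $e^{\beta_j\ell_j}$, where $\beta_j<1$ is an explicit function of the $j$-th leverage.

Section 2 defines the estimators. Section 3 characterizes the mixture, gives a general lower bound based on cycles of models, and then treats linear regression and more general models. Section 4 discusses limitations, and the proofs are in the Supplement. Throughout, likelihoods are positive, the full and LOO posteriors are proper, and $\mathbb E$ denotes expectation under $p(\theta|y)$ unless stated otherwise.

### 1.1 Optimal proposals and limits of importance sampling

For a given model, optimal proposals are well understood. See Chen and Shao (1997) for one ratio of normalizing constants, and Llorente and Martino (2025) and Beh and Morio (2026) for several integrals. In our problem these optimal proposals depend on the unknown $\mu_i$. Cérou et al. (2022) optimize one proposal against a class of targets. We instead hold fixed the factor multiplying the posterior, so the proposal and its normalizing constant move with the data. This movement is what produces our lower bounds.

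For a given proposal, Chatterjee and Diaconis (2018) and Block and Shetty (2026) relate the necessary sample size to how well the proposal covers the target. Our passage from poor coverage to a sample size bound is a standard argument of this type. The new step is to show that every pilot-free proposal has poor coverage for some data set.

In the cross-validation literature, Epifani et al. (2008) already suggest mixing full and case-deleted posteriors. Alqallaf and Gustafson (2001) temper the whole likelihood, and Bornn et al. (2010) temper one observation at a time within sequential Monte Carlo. Pareto smoothing (Vehtari et al., 2017) changes the estimator but keeps the proposal. Paananen et al. (2021) document the effect of outliers and respond by adapting the proposal. Silva and Zanella (2024) leave the choice of mixture weights open, and Vehtari and Bockting (2026) report empirical gains from a balanced mixture. We know of no earlier lower bound that holds over all pilot-free proposals.

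## 2 Computing leave-one-out densities without a pilot run

A *rule* is a measurable function $F:\mathbb R^n\to(0,\infty)$. With $\ell=(\ell_1,\dots,\ell_n)$, it defines the proposal
$$q_F(\theta)\propto p(\theta|y)\,F(\ell(\theta)).$$
Given independent draws $\theta_1,\dots,\theta_S$ from $q_F$, the self-normalized estimator of $\mu_i$ is
$$\hat\mu_i=\frac{\sum_{s}F(\ell(\theta_s))^{-1}}{\sum_{s}e^{\ell_i(\theta_s)}F(\ell(\theta_s))^{-1}}.\tag{2}$$
Let $w_i=\mu_ie^{\ell_i}=p(\theta|y_{-i})/p(\theta|y)$. The variance in the central limit theorem for $\sqrt S(\hat\mu_i/\mu_i-1)$ is
$$AV_i(F)=\mathbb E[F]\;\mathbb E\big[(w_i-1)^2/F\big].\tag{3}$$
We set $AV_i(F)=\infty$ when $q_F$ is improper.

The posterior corresponds to $F_{post}=1$ and the mixture to $F_{mix}=\sum_je^{\ell_j}$. Tempered posteriors, mixtures with preassigned weights, defensive mixtures and mixtures of leave-$k$-out posteriors are also given by rules.

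### 2.1 Tempered mixture estimators

For $\beta\in[0,1]^n$, the *tempered mixture* is the rule
$$F_\beta=\sum_{j=1}^ne^{\beta_j\ell_j}=\sum_{j=1}^np(y_j|\theta)^{-\beta_j}.$$
Its $j$-th component deletes a fraction $\beta_j$ of the $j$-th observation. As with (1), evaluating the rule takes $O(n)$ operations given the log-likelihoods, and computing all the estimators (2) takes $O(nS)$.

**Remark 1 (What a pilot run could provide).** If the $\mu_j$ were known, one could use $F=1+n^{-1}\sum_j\mu_je^{\ell_j}$. Then $\mathbb E[F]=2$, $\mathbb E[w_i^2/F]\le n$ and $\mathbb E[1/F]\le1$, so $AV_i(F)\le2(n+1)$ for every model. Knowing each $\mu_j$ within a factor $c$ costs at most a further factor $c^2$. The lower bounds below therefore measure the price of choosing the rule without this information.

## 3 Analysis of pilot-free estimators

### 3.1 Finite variance characterizes the mixture

When all likelihoods are at most one, the bound of Silva and Zanella (2024) gives
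$$AV_i(F_{mix})\le2\sum_{j=1}^n\mu_j^{-1}.\tag{4}$$
Indeed, $\mathbb E[F_{mix}]=\sum_j\mu_j^{-1}$, while $\mathbb E[w_i^2/F_{mix}]\le\mu_i\le1$ and $F_{mix}\ge1$. No substantially different rule has a guarantee this broad.

**Theorem 3.1.1.** *Fix $n$ and a rule $F$. The following are equivalent.*

*(a) $\max_iAV_i(F)<\infty$ for every model with $n$ observations, likelihoods at most one, and proper full and LOO posteriors. The prior may be discrete and may be improper.*

*(b) There are constants $0<c\le C<\infty$ such that $cF_{mix}\le F\le CF_{mix}$ on $[0,\infty)^n$.*

By (3), a rule satisfying (a) has the same variances as the mixture on all these models, up to the factor $C/c$. An improvement by more than a constant must use some information about the model.

### 3.2 A lower bound from cycles of models

Let $\mathcal A$ be a finite collection of models, each with its own data set of size $n$. For $a\in\mathcal A$, let $P_a$ be the posterior law of $\ell$, and let $w_{a,i}=\mu_{a,i}e^{\ell_i}$. Define
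$$\Gamma(a,b)=\max_i\Big(\int|w_{a,i}-1|\sqrt{dP_a\,dP_b}\Big)^2,\qquad
\gamma=\sup\Big(\prod_{k=1}^L\Gamma(a_k,a_{k+1})\Big)^{1/L},$$
where the supremum is over all $L\ge1$ and all cycles $a_1,\dots,a_L,a_{L+1}=a_1$ in $\mathcal A$.

**Theorem 3.2.1.** *For every finite collection $\mathcal A$,*
$$\gamma\;\le\;\inf_F\;\max_{a\in\mathcal A}\;\max_iAV_{a,i}(F)\;\le\;n|\mathcal A|^2\,\gamma .$$

Cycles of length one give the classical bound $(\mathbb E|w_i-1|)^2$ (Chen and Shao, 1997), which never exceeds 4. Longer cycles capture the cost of using the same rule for different models. The upper bound shows that they capture all of it, up to the factor $n|\mathcal A|^2$.

### 3.3 Regression models with outliers

Consider the model
$$y_i|\theta\sim N(x_i^T\theta,1),\qquad\theta\sim N(0,\Sigma),\tag{5}$$
with $n\times p$ design $X$ and positive definite $\Sigma$. Other known values of the noise variance and prior mean reduce to (5) by rescaling and shifting. The Bayesian hat matrix, the leverages and the standardized LOO residuals are
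$$H=X(X^TX+\Sigma^{-1})^{-1}X^T,\qquad h_i=H_{ii},\qquad r_i=\frac{(y-Hy)_i}{\sqrt{1-h_i}}.$$
In these terms $\mu_i=\sqrt{(1-h_i)/2\pi}\;e^{-r_i^2/2}$.

#### 3.3.1 Minimax variance and sample size

We begin with a bound that holds for every design and every response.

**Proposition 3.3.1.** *Under (5), the tempered mixture with $\beta_j=2h_j/(1+h_j)$ satisfies*
$$\max_iAV_i(F_\beta)\le6\sum_{j=1}^n(1-h_j)^{-1/2}\exp\Big(\frac{h_j\,r_j^2}{1+2h_j}\Big).$$

To assess optimality, let $\mathcal Y_R=\{y:\max_i|r_i|\le R\}$ and $M=e^{R^2/2}$. Our first criterion is the worst-case variance
$$V(F)=\sup_{y\in\mathcal Y_R}\max_iAV_i(F).$$

A large variance can be caused by very rare draws, and a different estimator might remove their effect. Our second criterion therefore allows any estimator. To exclude the closed-form answer, we let the prior be proportional to $g(\theta)N(\theta;0,\Sigma)$, where $g$ is an unknown measurable function with values in $[1,2]$. The set $\mathcal Y_R$ is still defined through (5).

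The estimator receives $X$, $\Sigma$, $y$, $S$ independent draws from the resulting $q_F$, and the values of $g$ at those draws. It succeeds if it estimates every $\log\mu_i$ of the perturbed model within $1/4$. Let $S^*(F)$ be the smallest $S$ for which some estimator succeeds with probability at least $2/3$, for all such $g$ and all $y\in\mathcal Y_R$. We set $S^*(F)=\infty$ if $q_F$ is improper for some $y\in\mathcal Y_R$.

We take a sequence of designs, priors and bounds $R$ such that, as $n\to\infty$,
$$\max_ih_i\to h\in(0,1),\qquad\#\{i:h_i>h-\epsilon\}\to\infty\ \text{ for every }\epsilon>0,\qquad\frac{R^2}{\log n}\to\infty.\tag{A1}$$
The first two conditions hold whenever the leverages converge uniformly to $h$. One example is a standard Gaussian design with $p/n$ converging in $(0,\infty)$ and $\Sigma=(c/p)I_p$, by concentration of quadratic forms and the Marchenko–Pastur law. The third condition allows residuals larger than a correctly specified model would produce.

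**Theorem 3.3.2.** *Assume (5) and (A1). Let the infima below range over all rules, which may depend on $X$, $\Sigma$ and $R$.*

*(a) $\inf_FV(F)=M^{2h/(1+2h)+o(1)}$. This rate is attained by $F_\beta$ with $\beta_j=2h_j/(1+h_j)$.*

*(b) $\inf_FS^*(F)=M^{h/(1+h)+o(1)}$. This rate is attained by $F_\beta$ with $\beta_j=h_j$ and the estimator (2). The lower bound remains true if the estimator also receives $S$ independent posterior draws.*

Neither optimal rule depends on $R$. The lower bounds also hold for rules that are arbitrary functions of the signed residual vector $y-X\theta$.

The idea of the lower bounds is as follows. Take $K$ weakly correlated observations with moderate residuals, and raise these residuals to $R$ one at a time. A rule that covers the LOO posterior of a moderate outlier well must give a large weight to values of $\ell_i$ that a larger outlier reaches more easily. Hence $\log\mathbb E[F]$ grows by order $R^2$ at each step. The total growth is of order $KR^2$, although the first and last data sets are only of order $\sqrt K R$ apart. So $\log\mathbb E[F]$ is very steep somewhere on the segment joining them, and there the proposal lies far from the full and LOO posteriors.

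#### 3.3.2 Behavior of the classical and mixture proposals

**Theorem 3.3.3.** *Assume (5) and (A1).*

*(a) $S^*(F_{post})=M^{h/(1-h)+o(1)}$. If $h<1/2$, then $V(F_{post})=M^{2h/(1-2h)+o(1)}$.*

*(b) We have*
$$S^*(F_{mix})\ge M^{2h-h^2+o(1)},\qquad V(F_{mix})\ge M^{(4h-2h^2)/(1+2h-h^2)+o(1)}.$$
*Both are equalities if $\max_{i\ne j}|H_{ij}|\to0$.*

The sample size exponent of the mixture exceeds the optimal one by a factor of at least $(2-h)(1+h)>2$. The mixture is also worse than the posterior in sample size when $h<(3-\sqrt5)/2\approx0.382$, and in variance when $h<(7-\sqrt{37})/6\approx0.153$. The cause is a pair of outliers of different sizes. The mixture concentrates on deleting the larger one, which takes it further from the LOO posterior of the smaller one.

### 3.4 More general models

The gain from tempering does not require conjugacy. Fix $h\in(0,1)$. Assume that, in some parametrization by $\theta\in\mathbb R^p$, the posterior has a Lebesgue density, each $\ell_i$ is continuously differentiable, and
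$$\operatorname{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2\ \text{ for all bounded Lipschitz }f,\qquad\ell_i\ge0,\qquad\|\nabla\ell_i\|^2\le2h\,\ell_i.\tag{A2}$$
Here $\operatorname{Ent}(f^2)=\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]$.

The first condition holds if $-\nabla^2\log p(\theta|y)\succeq I$ (Bakry and Émery, 1985). The last holds if $\ell_i\ge0$ and $\nabla^2\ell_i\preceq hI$. Thus (A2) covers model (5) with leverages at most $h$. It also covers logistic regression with prior $N(0,\Sigma)$ and $\max_ix_i^T\Sigma x_i\le4h$.

**Theorem 3.4.1.** *(a) Under (A2), the tempered mixture with all $\beta_j=2h/(1+h)$ satisfies*
$$\max_iAV_i(F_\beta)\le2\sum_{j=1}^n\mu_j^{-2h/(1+h)}.$$

*(b) Let $\mathcal C$ be the class of models with $n$ observations that satisfy (A2) and $\min_j\mu_j\ge1/M$. If $n\to\infty$ and $\log M/\log n\to\infty$, then*
$$\inf_F\;\sup_{\mathcal C}\;\max_iAV_i(F)=M^{2h/(1+h)+o(1)}.$$

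So under (A2) the power 1 in (4) can be lowered to $2h/(1+h)$, and no rule lowers it further. The exponent is larger than in Theorem 3.3.2 because the rule now knows only an upper bound on the leverages.

## 4 Discussion

The finite variance guarantee of Silva and Zanella (2024) determines their proposal up to bounded factors, and under (A1) it has an exponential price. Knowing the leverages is enough to lower the exponent to its minimum over pilot-free proposals. That minimum is positive, whereas Remark 1 shows that rough knowledge of the $\mu_j$ would remove the exponential cost altogether.

The results concern worst-case responses and independent draws. They do not address the mixing of Markov chains targeting $q_F$, and we have not tested the tempered mixture numerically. The lower bounds do not cover proposals that are tuned on earlier draws or whose densities are built from derivatives of the model. We do not know whether a bounded number of runs with different rules can lower the exponents, apart from the case of an additional posterior run in Theorem 3.3.2(b).

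# Supplementary material

## S.1 Proof of Theorem 3.1.1

Statement (b) implies (a) by (3) and (4).

For the converse, let $P$ be any probability measure on $[0,\infty)^n$ with $\int F_{mix}\,dP<\infty$. It is the posterior law of $\ell$ in a model allowed by (a). To see this, take $y_i|\theta\sim\text{Bernoulli}(e^{-\theta_i})$, observe $y_i=1$ for all $i$, and use the prior $e^{\sum_i\theta_i}P(d\theta)$. In particular, for any sequence $(t^k)_{k\ge1}$ in $[0,\infty)^n$ we may take
$$P\propto\sum_k2^{-k}F_{mix}(t^k)^{-1}\delta_{t^k}.$$

If $F/F_{mix}$ is unbounded, choose $t^k$ with $F(t^k)\ge2^kF_{mix}(t^k)$. Then $\mathbb E[F]=\infty$, so (a) fails.

If $\inf F/F_{mix}=0$, choose $t^k$ with $F(t^k)\le2^{-k}F_{mix}(t^k)$. Passing to a subsequence preserves this inequality. We may therefore assume that the same coordinate $i$ is the largest in every $t^k$, and that $t_i^k\to t^*\in[0,\infty]$. We may also assume $\mu_i\ne e^{-t^*}$, since otherwise we can average $P$ with a point mass whose $i$-th coordinate differs from $t^*$. Then, for some $c>0$ and all large $k$,
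$$|w_i(t^k)-1|=e^{t_i^k}\,|\mu_i-e^{-t^k_i}|\ge cF_{mix}(t^k).$$
The terms of the series for $\mathbb E[(w_i-1)^2/F]$ are thus eventually bounded away from zero, and (a) fails again. ∎

## S.2 Cycle inequalities and proof of Theorem 3.2.1

**Lemma S.2.1.** *Let $P_1,\dots,P_L,P_{L+1}=P_1$ be probability measures on a common space. Let $F>0$ satisfy $Z_k=\int F\,dP_k<\infty$ for all $k$, and put $dQ_k=F\,dP_k/Z_k$.*

*(a) For any measurable functions $\psi_k$,*
$$\max_k\;Z_k\!\int\frac{\psi_k^2}{F}\,dP_k\;\ge\;\Big(\prod_{k=1}^L\Gamma_k\Big)^{1/L},\qquad\text{where }\ \Gamma_k=\Big(\int|\psi_k|\sqrt{dP_k\,dP_{k+1}}\Big)^2.$$

*(b) If $dP_k\le e^{\Delta_k}dP_{k+1}$ on a set $B_k$ for each $k$, then $\min_kQ_k(B_k)\le\exp(L^{-1}\sum_k\Delta_k)$.*

*Proof.* For (a), Cauchy–Schwarz gives $\Gamma_k\le Z_{k+1}\int\psi_k^2F^{-1}dP_k$. For (b), we have $Q_k(B_k)\le e^{\Delta_k}Z_{k+1}/Z_k$. In each case, multiply over $k$ and use $\prod_kZ_{k+1}=\prod_kZ_k$. ∎

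*Proof of Theorem 3.2.1.* The lower bound is Lemma S.2.1(a) combined with (3).

For the upper bound we use the standard construction of potentials from cycle means (see Karp, 1978). Each $\Gamma(a,b)$ is finite, because Cauchy–Schwarz gives $\int w_{a,i}\sqrt{dP_adP_b}\le(\mu_{a,i}/\mu_{b,i})^{1/2}$.

Fix $\gamma'>\gamma$. Let $s_b$ be the supremum of $\prod_k(\Gamma(a_k,a_{k+1})/\gamma')$ over all walks ending at $b$, including the empty walk. Removing a cycle from a walk cannot decrease the product, so $1\le s_b<\infty$. By construction, $s_a\Gamma(a,b)\le\gamma's_b$.

Let $p_a$ be the density of $P_a$ with respect to a common dominating measure, and put
$$f_{a,i}=\sqrt{s_ap_a}\,|w_{a,i}-1|,\qquad g_b=\sqrt{p_b/s_b},\qquad F=\epsilon+\frac{\sum_{a,i}f_{a,i}}{\sum_bg_b},$$
with $0/0=0$. Then $\int f_{a,i}g_b\le\sqrt{\gamma'}$ for all $a,b,i$. Therefore
$$\int F\,dP_a\le\epsilon+s_a\int g_a\sum_{b,i}f_{b,i}\le\epsilon+s_a\,n|\mathcal A|\sqrt{\gamma'},$$
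$$\int\frac{(w_{a,i}-1)^2}{F}\,dP_a\le s_a^{-1}\int f_{a,i}\sum_bg_b\le s_a^{-1}|\mathcal A|\sqrt{\gamma'}.$$
Multiply these two bounds and let $\epsilon\downarrow0$ and $\gamma'\downarrow\gamma$. ∎

## S.3 Upper bounds for linear regression

Under the posterior of (5), the residual vector $z=y-X\theta$ has law $N(\bar z,H)$, with $\bar z=(I-H)y$. Also $\bar z_i=\sqrt{1-h_i}\,r_i$ and $\ell_i=z_i^2/2+\frac12\log2\pi$. Completing the square gives, for $sh_i<1$,
$$\mathbb E\,e^{sz_i^2/2}=(1-sh_i)^{-1/2}\exp\Big(\frac{s(1-h_i)}{1-sh_i}\cdot\frac{r_i^2}2\Big).\tag{S.1}$$
In particular, $w_i=\sqrt{1-h_i}\,e^{(z_i^2-r_i^2)/2}$.

Put $w_0=1$. For $m\in(1,2]$ define, in the unperturbed model,
$$C_m(F,y)=\mathbb E[F]\;\max_{0\le i\le n}\mathbb E\big[w_i^mF^{1-m}\big]^{1/(m-1)}.$$

**Lemma S.3.1.** *We have $\max_iAV_i(F)\le2C_2(F,y)$. Moreover, the estimator (2) meets the requirement in the definition of $S^*(F)$ whenever*
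$$S\ge\big(10^4(n+1)\big)^{1/(m-1)}\sup_{y\in\mathcal Y_R}C_m(F,y).$$

*Proof.* The first claim follows from $(w_i-1)^2\le w_i^2+1$.

For the second, work in the model perturbed by $g$. Let $W_0=p(\theta|y)/q_F(\theta)$ and $W_i=p(\theta|y_{-i})/q_F(\theta)$, with sample means $\bar W_i$. Then $\hat\mu_i/\mu_i=\bar W_0/\bar W_i$. The perturbation changes each normalized density by a factor in $[1/2,2]$, so $\mathbb E_{q_F}W_i^m\le8C_m^{m-1}$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_sY_s|^m\le2\sum_s\mathbb E|Y_s|^m$ for independent centered variables and $1\le m\le2$. Since $|W_i-1|^m\le W_i^m+1$ and $\mathbb E_{q_F}W_i^m\ge1$, it yields
$$\Pr(|\bar W_i-1|>0.1)\le3200\,(C_m/S)^{m-1}.$$
A union bound over $i=0,\dots,n$ completes the proof, because $\log(1.1/0.9)<1/4$. ∎

Under (A1) we have $n=M^{o(1)}$. Hence $S^*(F)\le M^{o(1)}\sup_yC_m(F,y)$ for each fixed $m$.

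From now on we write $F_\beta=\sum_je^{\beta_jz_j^2/2}$, dropping the constant in $\ell_j$. This changes $C_m$ by a factor of at most $\sqrt{2\pi}$, and it leaves the posterior and mixture proposals unchanged.

For $b\in[0,1]$, let $s=m-(m-1)b$. If $sh_i<1$, then (S.1) gives
$$T_i(m,b):=\mathbb E\big[w_i^me^{-(m-1)bz_i^2/2}\big]^{\frac1{m-1}}=\Big(\frac{(1-h_i)^m}{1-sh_i}\Big)^{\frac1{2(m-1)}}e^{\lambda r_i^2/2},\qquad\lambda=\frac{mh_i-b(1+(m-1)h_i)}{1-sh_i}.$$
We use three cases.

- **(i)** If $m=2$ and $b=2h_i/(1+h_i)$, then $1-sh_i=(1-h_i)/(1+h_i)$ and $\lambda=0$. So $T_i=\sqrt{1-h_i^2}\le1$, whatever the value of $r_i$.
- **(ii)** If $b=h_i$, then $1-sh_i=(1-h_i)(1-(m-1)h_i)$ and $\lambda=(m-1)h_i/(1-(m-1)h_i)$. This tends to zero as $m\downarrow1$, uniformly in $i$.
- **(iii)** If $b=0$ and $mh_i<1$, then $\lambda=mh_i/(1-mh_i)$.

*Proof of Proposition 3.3.1 and of the upper bounds in Theorem 3.3.2.* Since $F_\beta\ge e^{\beta_iz_i^2/2}\ge1$,
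$$C_m(F_\beta,y)\le\mathbb E[F_\beta]\,\max\{1,\max_iT_i(m,\beta_i)\}.$$
For $\beta_j=2h_j/(1+h_j)$ we have
$$1-\beta_jh_j\ge1-h_j,\qquad\frac{\beta_j(1-h_j)}{1-\beta_jh_j}=\frac{2h_j}{1+2h_j}.$$
The proposition follows from (S.1), case (i), Lemma S.3.1 and $2\sqrt{2\pi}<6$. It implies the upper bound in Theorem 3.3.2(a).

For $\beta_j=h_j$, (S.1) gives $\mathbb E[F_\beta]\le M^{h/(1+h)+o(1)}$ on $\mathcal Y_R$. Apply case (ii) and Lemma S.3.1, letting first $n\to\infty$ and then $m\downarrow1$. This gives the upper bound in (b). ∎

*Proof of the upper bounds in Theorem 3.3.3.* For the posterior, use case (iii), with $m=2$ for the variance and $m\downarrow1$ for the sample size.

For the mixture, assume $\max_{i\ne j}|H_{ij}|\to0$, and let $k$ maximize $|r_k|$. Then $\mathbb E[F_{mix}]\le M^{o(1)}e^{r_k^2/2}$. Since $w_k/F_{mix}\le e^{-r_k^2/2}$ and $\mathbb E[w_k]=1$, the term $i=k$ of $C_m$ is at most $M^{o(1)}$.

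For $i\notin\{0,k\}$, take $b$ as in case (i) or (ii), and use
$$F_{mix}\ge\exp\big(bz_i^2/2+(1-b)z_k^2/2\big).$$
If $z_i$ and $z_k$ are independent, (S.1) bounds the $i$-th term of $C_m$ by
$$M^{o(1)}\,T_i(m,b)\,\exp\Big(\Big[1-\frac{(1-b)(1-h_k)}{1+(m-1)(1-b)h_k}\Big]\frac{r_k^2}2\Big).\tag{S.2}$$

The same bound holds when $H_{ik}=o(1)$. Indeed, for $Z\sim N(\bar Z,\Omega)$ and a diagonal matrix $D$,
$$\mathbb Ee^{Z^TDZ/2}=\det(I-\Omega D)^{-1/2}\exp\big(\bar Z^TD(I-\Omega D)^{-1}\bar Z/2\big),$$
provided the eigenvalues of $\Omega D$ are less than one. We apply this to $Z=(z_i,z_k)$. Here $1-sh_i$ is bounded away from zero and $\|\bar Z\|=O(R)$. So the off-diagonal entry changes the logarithm by $o(R^2)$, uniformly in $i$, $k$ and $y$.

The term $i=0$ obeys (S.2) with $b=0$ and $T_i$ replaced by 1. The bracket in (S.2) is nonnegative and increasing in $b$ and $h_k$. In case (i) it is at most
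$$1-\frac{(1-h)^2}{1+2h-h^2}+o(1)=\frac{4h-2h^2}{1+2h-h^2}+o(1).$$
In case (ii) it is at most $1-(1-h)^2+O(m-1)+o(1)$. Lemma S.3.1 gives both claims. ∎

## S.4 Lower bounds for linear regression

### S.4.1 From poor coverage to sample size

**Lemma S.4.1.** *Fix $y\in\mathcal Y_R$ and an index $i$. Let $P$, $P^{(i)}$ and $Q$ be the posterior, the $i$-th LOO posterior and the proposal in model (5). If a set $B$ has $P^{(i)}(B)\ge0.9$ and $P(B)\le0.1$, then $S^*(F)\ge1/(6Q(B))$. If the estimator also receives $S$ posterior draws, the bound holds with $Q(B)+P(B)$ in place of $Q(B)$.*

*Proof.* Compare $g=1$ with $g=1+\mathbf 1_B$. The second choice multiplies $\mu_i$ by
$$\frac{1+P(B)}{1+P^{(i)}(B)}\le\frac{1.1}{1.9}<e^{-1/2}.$$
No output is successful under both choices. So the two laws of the estimator's input must be at total variation distance at least $1/3$.

For one draw from the proposal, the two laws of $(\theta,g(\theta))$ share mass $(1-Q(B))/(1+Q(B))\ge1-2Q(B)$. For $S$ draws their distance is therefore at most $2SQ(B)$. Posterior draws add at most $2SP(B)$ in the same way. ∎

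### S.4.2 A family of data sets

For $u\in\mathbb R^n$, take the response $y=(I-H)^{-1}Hu$. The posterior law of $z$ is then $P_u=N(Hu,H)$, and $dP_u/dP_0=\exp(u^Tz-u^THu/2)$, even if $H$ is singular. Consequently, with $d=u-u'$,
$$\log\frac{dP_u}{dP_{u'}}=d^T(z-Hu)+\tfrac12d^THd,\qquad\sqrt{dP_u\,dP_{u'}}=e^{-d^THd/8}\,dP_{(u+u')/2}.\tag{S.3}$$
Tilting $P_u$ by $e^{z_i^2/2}$ gives the law of $z$ under the $i$-th LOO posterior:
$$P_u^{(i)}=N\Big(Hu+\frac{\bar z_i}{1-h_i}H_{\cdot i},\;H+\frac{H_{\cdot i}H_{i\cdot}}{1-h_i}\Big).\tag{S.4}$$
Its covariance is at most $H/(1-h_i)$. A rule is a function of $z$ that does not depend on $u$, so Lemma S.2.1 applies to the measures $P_u$. We write $Q_u$ for the law of $z$ under the proposal.

**Lemma S.4.2.** *Assume (A1) and fix $K$. After relabelling the observations, there are numbers $\kappa_n\to\sqrt{1-h}/h$ with the following property. For $\xi\in[0,1]^K$, the response given by $u(\xi)=\kappa_nR\,(\xi,0,\dots,0)$ belongs to $\mathcal Y_R$, and*
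$$\|Hu(\xi)\|_\infty\le(\sqrt{1-h}+o(1))\,R\,\|\xi\|_\infty,\qquad\frac{r_k}R\to\xi_k\quad(k\le K).$$
*For $d=u(\xi)-u(\xi')$, we have $d^THd/R^2\to\frac{1-h}h\|\xi-\xi'\|^2$.*

*Proof.* Fix $\epsilon<h/2$ and let $\mathcal N(k)=\{j:|H_{jk}|>\epsilon\}$. Since $H^2\preceq H\preceq I$, each $\mathcal N(k)$ has at most $\epsilon^{-2}$ elements. By symmetry of $H$, it meets $\mathcal N(l)$ for at most $\epsilon^{-4}$ indices $l$.

By (A1), for large $n$ we can greedily choose $K$ indices with $h_k>h-\epsilon$ and pairwise disjoint sets $\mathcal N(k)$. Label them $1,\dots,K$. Each row of $H$ then has at most one entry of absolute value above $\epsilon$ among its first $K$. In the first $K$ rows this is the diagonal entry. All entries are at most $\max_jh_j$ in absolute value. Letting $\epsilon\to0$ slowly, we obtain
$$(H_{kl})_{k,l\le K}\to hI_K,\qquad A_n:=\max_j\sum_{k\le K}|H_{jk}|\to h.$$
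All the claims follow with $\kappa_n=\sqrt{1-\max_jh_j}\,/A_n$. ∎

For $u=u(\xi)$ and $i\le K$ with $\xi_i>0$, define the half-space $E_{u,i}=\{z_i\ge\bar z_i/(1-h_i)-\sqrt R\}$. The mean of $z_i$ under (S.4) is $\bar z_i/(1-h_i)$, so Gaussian tail bounds give
$$P_u^{(i)}(E_{u,i})\to1,\qquad P_u(E_{u,i})\le M^{-h\xi_i^2/(1-h)+o(1)}.\tag{S.5}$$

### S.4.3 Proof of the lower bounds in Theorem 3.3.2

Fix an integer $J$ and $\delta\in(0,1)$, and let $K=J^2$. We use the following cycle in $[0,1]^K$, starting from $(1-\delta,\dots,1-\delta)$.

- In $K$ *ascending* steps, raise the coordinates to 1, one at a time. Attach to each step the index $i$ of the coordinate raised.
- In $J$ *descending* steps of equal length, return along the diagonal. Attach the index $i=1$ to each of these.

Every step has Euclidean length $\delta$. For a step from $u$ to $u'$, with residuals $r$ and $r'$, Lemma S.4.2 therefore gives
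$$\tfrac12d^THd=\Big(\frac{1-h}h\,\delta^2+o(1)\Big)\log M.\tag{S.6}$$
We may assume that $q_F$ is proper along the cycle, since otherwise both criteria are infinite. The error terms below do not depend on $F$.

*Part (a).* Apply Lemma S.2.1(a) with $\psi=w_i-1$, where $w_i$ is computed at the start $u$ of the step. By (S.1), the mean of this $w_i$ under $P_{(u+u')/2}$ is $\exp((\tilde r_i^2-r_i^2)/2)$, with $\tilde r_i=(r_i+r_i')/2$. Hence (S.3) gives
$$\Gamma_k\ge e^{-d^THd/4}\Big(e^{(\tilde r_i^2-r_i^2)/2}-1\Big)^2.$$
On a descending step $\tilde r_i^2-r_i^2\to-\infty$, so the squared factor tends to 1. On an ascending step,
$$\frac{\tilde r_i^2-r_i^2}{R^2}\to(1-\delta/2)^2-(1-\delta)^2=\delta-\tfrac34\delta^2>0.$$
Together with (S.6), this yields
$$\liminf_{n\to\infty}\frac{\log\inf_FV(F)}{\log M}\ge\frac J{J+1}\Big(2\delta-\frac32\delta^2\Big)-\frac{1-h}{2h}\,\delta^2.$$
As $J\to\infty$ the right side tends to $2\delta-\frac{1+2h}{2h}\delta^2$. The choice $\delta=2h/(1+2h)$ makes this equal to $2h/(1+2h)$.

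*Part (b).* Take $\delta=h/(1+h)$. By (S.3) and (S.4), the variable $\log(dP_u/dP_{u'})$ has variance $O(R^2)$ under $P_u^{(i)}$, and its mean is $r_i(r_i-r_i')+\frac12d^THd$. For the $k$-th step, put
$$\Delta_k=r_i(r_i-r_i')+\tfrac12d^THd+R^{3/2},\qquad B_k=E_{u,i}\cap\Big\{\log\frac{dP_u}{dP_{u'}}\le\Delta_k\Big\}.$$
By Chebyshev's inequality and (S.5), $P_u^{(i)}(B_k)\to1$. Since $\xi_i\ge1/(1+h)$ throughout the cycle, (S.5) also gives $P_u(B_k)\le M^{-h/(1+h)}$ for large $n$.

The limit of $r_i(r_i-r_i')/\log M$ is $-2\delta(1-\delta)$ on an ascending step, and at most $2\delta/J$ on a descending step. By (S.6), the average of $\Delta_k/\log M$ over the cycle is at most
$$-2\delta(1-\delta)+\frac{1-h}h\,\delta^2+O(1/J)+o(1)=-\frac h{1+h}+O(1/J)+o(1).$$
By Lemma S.2.1(b), some step has $Q_u(B_k)\le M^{-h/(1+h)+O(1/J)+o(1)}$. Apply Lemma S.4.1 to that data set and to $B=\{\theta:z\in B_k\}$. Letting $n\to\infty$ and then $J\to\infty$ proves the bound, with or without posterior draws. ∎

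### S.4.4 Proof of the lower bounds in Theorem 3.3.3

*Part (a).* Use Lemma S.4.2 with $K=1$ and $\xi=1$. The sample size bound follows from (S.5) and Lemma S.4.1 with $Q=P$. The variance bound follows from $AV_1(F_{post})=T_1(2,0)-1$ and case (iii) of Section S.3.

*Part (b).* Use Lemma S.4.2 with $K=2$. For $\rho,t\in(0,1]$, take the data set given by $u=u(1,\rho)$, and let
$$v=u(t,t),\qquad B=\{\|z-Hv\|_\infty\le\eta R\}.$$
Here $\eta\to0$ slowly enough that $\eta^2R^2/\log n\to\infty$. A union bound gives $P_v(B)\to1$. By (S.3), on $B$,
$$\log\frac{dP_v}{dP_u}=\tfrac12(v-u)^TH(v-u)+o(R^2).$$
Therefore
$$P_u(B)=M^{-I+o(1)},\qquad I=\frac{1-h}h\big[(t-1)^2+(t-\rho)^2\big].$$
Lemma S.4.2, together with $\mathbb E[F_{mix}]\ge e^{r_1^2/2}$ and $n=M^{o(1)}$, shows that on $B$
$$\frac{dQ_u}{dP_u}=\frac{F_{mix}}{\mathbb E[F_{mix}]}\le M^{(1-h)t^2-1+o(1)},\qquad w_2=M^{(1-h)t^2-\rho^2+o(1)}.$$

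For the variance, put $D=1+2h-h^2$, $t=(1+h)/D$ and $\rho=(1-h)/D$. Then $w_2\to\infty$ on $B$, and $I=h(1-h)[(1-h)^2+4]/D^2$. Restricting the second expectation in (3) to $B$ gives
$$AV_2(F_{mix})\ge M^{1+(1-h)t^2-2\rho^2-I+o(1)}=M^{1-(1-h)^2/D+o(1)},$$
which is the stated exponent.

For the sample size, put $t=1$ and $\rho=1-h$, so that $I=h(1-h)$. By (S.4), the mean of $P_u^{(2)}$ is within $o(R)$ of $Hv$ in the maximum norm. If $\eta\to0$ slowly enough, a union bound gives $P_u^{(2)}(B)\to1$. Also $P_u(B)\to0$ and
$$Q_u(B)\le M^{-h-I+o(1)}=M^{-(2h-h^2)+o(1)}.$$
Lemma S.4.1 completes the proof. ∎

## S.5 Proof of Theorem 3.4.1

Write $\beta=2h/(1+h)$.

*Part (a).* We use the form of Herbst's argument found in Aida et al. (1994) and Bobkov and Götze (1999). For $T>0$, the function $\phi=\min(\ell_i,T)$ is bounded and Lipschitz, with $\|\nabla\phi\|^2\le2h\phi$ almost everywhere. Let $\Lambda(s)=\log\mathbb Ee^{s\phi}$. Applying (A2) to $f=e^{s\phi/2}$ gives
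$$s\Lambda'(s)-\Lambda(s)\le hs^2\Lambda'(s).$$
Thus $(s^{-1}-h)\Lambda(s)$ is nonincreasing for $s>0$. Comparing $s=1$ with $s=2-\beta=2/(1+h)$ gives $\Lambda(2-\beta)\le2\Lambda(1)$. Letting $T\to\infty$, we obtain
$$\mathbb E[w_i^2/F_\beta]\le\mu_i^2\,\mathbb Ee^{(2-\beta)\ell_i}\le1.$$
Also $F_\beta\ge1$, and Jensen's inequality gives $\mathbb E[F_\beta]\le\sum_j\mu_j^{-\beta}$. The claim follows from (3) and $(w_i-1)^2\le w_i^2+1$.

*Part (b).* The upper bound follows from (a). For the lower bound, define $R$ by $M=\sqrt{2\pi/(1-h)}\,e^{R^2/2}$. Model (5), with $X=I_n$ and diagonal $\Sigma$, can realize any independent posterior residuals $z_j\sim N(\bar z_j,h_j)$ with $0<h_j\le h$. After standardizing the posterior, such a model satisfies (A2). It belongs to $\mathcal C$ if $\bar z_j^2\le(1-h_j)R^2$ for all $j$.

Fix a large integer $J$ and define
$$\nu_k=N\big((1-\beta k/J)R,\;hk/J\big),\qquad k=1,\dots,J.$$
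Each $\nu_k$ is an admissible residual law, since $h\le\beta\le1$ implies $(1-\beta k/J)^2\le1-hk/J$.

Start with all residual laws equal to $\nu_J$. Switch the first $J^2$ of them to $\nu_1$, one at a time. Then move these $J^2$ laws together through $\nu_2,\dots,\nu_J$. This is a cycle of length $J^2+J-1$. We apply Lemma S.2.1(a) to it with $\psi=w_i-1$, keeping $J$ fixed as $R\to\infty$.

In a switching step, let $i$ be the switched coordinate. The other coordinates integrate to one. Before the switch, $\bar z_i=(1-\beta)R$ and $r_i^2=(1-h)R^2/(1+h)^2$. Restrict the integral defining $\Gamma$ to $|z_i-\zeta R|\le1$, where $\zeta=1-\beta/J$. For large $J$ we have $w_i\to\infty$ on this interval, so
$$\log\Gamma\ge\Big[\zeta^2-\frac{1-h}{(1+h)^2}-\frac{(\zeta-1+\beta)^2}{2h}\Big]R^2-O(R).$$
As $J\to\infty$, the bracket tends to
$$1-\frac{1-h}{(1+h)^2}-\frac{2h}{(1+h)^2}=\frac\beta2.$$

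In the step from $\nu_k$ to $\nu_{k+1}$, take $i=1$. Under the normalized geometric mean of the two laws, $z_1$ is Gaussian with a positive variance that does not depend on $R$. The set $\{z_1:|w_1-1|<1/2\}$ has length $O(1/R)$, because $r_1$ is of order $R$. So $|w_1-1|$ has mean at least $1/4$ under this law when $R$ is large. The formula for the Hellinger affinity of two Gaussians now gives
$$\log\Gamma\ge2J^2\log\int\sqrt{d\nu_k\,d\nu_{k+1}}-\log16=-\frac{\beta^2JR^2}{2h(2k+1)}-O(1).$$
These $J-1$ steps contribute at least $-O(J\log J)R^2$ in total.

Averaging over the cycle shows that the logarithm of the minimax variance is at least $(\beta/2-\epsilon_J-o(1))R^2$, where $\epsilon_J\to0$ as $J\to\infty$. Since $\log M=R^2/2+O(1)$, the result follows. ∎
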